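\documentclass[10pt,conference,compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\stitle}[1]{\par\vspace{1.5ex}\noindent{\bf #1}}
\newcommand{\etitle}[1]{\par\vspace{0.8ex}\noindent{\em #1}}
\newcommand{\eop}{\hfill$\Box$\par\vspace{0.8ex}}
\newcommand{\kw}[1]{\ensuremath{\mathsf{#1}}\xspace}
\newcommand{\bctw}{\kw{BCT_w}}
\newcommand{\bctmin}{\kw{BCT_{min}}}
\newcommand{\DST}{\kw{DST}}
\newcommand{\Reach}{\kw{Reach}}
\newcommand{\Search}{\kw{Search}}
\newcommand{\Filter}{\kw{Filter}}
\newcommand{\Cover}{\mathsf{Cover}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\tO}{\widetilde O}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Inferring Information Cascades in Near-Linear Time:\\ A Square-Root Threshold}
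\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascade in a social network is usually seen only through some of its users and the times by which they were reached. Zong, Wu, Singh and Yan model its recovery as the minimum weighted bounded consistent tree problem. For $k$ observations they give a linear-time algorithm of ratio $O(k\log f_{min}/\log f_{max})$, where $f_{min}$ and $f_{max}$ are the extreme edge probabilities. Directed Steiner tree algorithms give better ratios, but are polynomially slower. This paper determines, under a hypothesis on cycle detection, the best exponent of $k$ attainable in near-linear time. For graphs with $n$ nodes and $m$ edges:
(a) We give a randomized $O(\sqrt k)$-approximation in $\tO(m)$ time. It meets every deadline, and neither bound depends on the probabilities or the deadlines.
(b) For every fixed $j\ge2$ we obtain ratio $O(k^{1/j})$ in $\tO(mn^{j-2})$ time.
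(c) We prove that for every $\eps>0$ there is a $\delta>0$ such that ratio $k^{1/2-\eps}$ in $O(m^{1+\delta})$ time would refute the directed cycle hypothesis. For monotone circuits the corresponding bound is unconditional.
These results also hold for the directed Steiner tree problem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a message spreads through a social network, each user who adopts it receives it from one neighbor. The spread is therefore recorded by a tree, called a {\em cascade}. Analysts seldom have this tree. They have the network, the probability that each link passes a message on, and reports that certain users had the message by certain times.

Zong et al.~\cite{zong} ask for the most likely tree that agrees with the reports. This is the {\em minimum weighted bounded consistent tree} problem, \bctw. Their main theorem states that \bctw is {\sc np}-complete and {\sc apx}-hard, and that it is approximable within $O(k\frac{\log f_{min}}{\log f_{max}})$ for $k$ reports. Their algorithm takes linear time, which matters on large networks. It chooses a path for each observed user separately, and a loss of order $k$ is inherent in doing so.

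\begin{example}
\label{ex:hub}
Suppose that $h$ users are known to have a message by time $h+2$. Each is joined to the source by a private path of $h+1$ edges. One more path of $h+1$ edges leads to an unobserved user, who has an edge to each of the $h$ users. All probabilities are equal. The best path to any single observed user is the private one, and these paths have $h(h+1)$ edges in total. The tree through the unobserved user has only $2h+1$ edges.
\end{example}

Better inference must find such shared users, which we call {\em hubs}. Greedy algorithms do so by comparing candidate hubs with observed users, and a table of these comparisons can already have quadratic size. We ask how much of the sharing can be discovered in about the time needed to read the network.

\stitle{Contributions}. We strengthen both parts of the theorem of~\cite{zong}. Let the network have $n$ nodes and $m$ edges. The formal statement is Theorem~\ref{thm:main} in Section~\ref{sec:prelim}.

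\smallskip\noindent
(a) In Section~\ref{sec:hard} we show that ratio $k^{1/2-\eps}$ requires time $m^{1+\Omega(1)}$ under the directed cycle hypothesis, even when all probabilities are equal. The same reduction gives an unconditional lower bound for monotone circuits.

\smallskip\noindent
(b) In Section~\ref{sec:alg} we match this exponent with a randomized $O(\sqrt k)$-approximation that runs in $\tO(m)$ time. The factor $\log f_{min}/\log f_{max}$ disappears, and no deadline is relaxed.

\smallskip\noindent
(c) Using that algorithm as the base of a recursion, we obtain ratio $O(k^{1/j})$ in $\tO(mn^{j-2})$ time for every fixed $j\ge2$.

\smallskip
We know of no earlier near-linear algorithm of ratio $k^{1-\Omega(1)}$, and of no earlier lower bound with the exponent $1/2$, even for instances without deadlines.

\stitle{Related work}. Four lines of research are relevant.

\etitle{Cascade inference}. The model of~\cite{zong} rests on independent cascades~\cite{kkt}. Xiao et al.~\cite{xiao} approximate a different Steiner tree problem, in which paths must respect the order of the observed times. Mishra et al.~\cite{mishra} reconstruct outbreaks from pooled tests by calling a directed Steiner tree algorithm.

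\etitle{Steiner tree algorithms}. Without deadlines, \bctw is the directed Steiner tree problem (\DST). Following Zelikovsky~\cite{zel} and Kortsarz and Peleg~\cite{kp}, Charikar et al.~\cite{charikar} obtained ratio $O(k^{1/j})$ for fixed $j$ in time $O(n^jk^{2j})$. Chimani and Spoerhase~\cite{cs} treat individual distance bounds. Hajiaghayi and Yun~\cite{hy} and Belgi and Nutov~\cite{bn} obtain ratios $O(j^3k^{1/j})$ and $O(j^2k^{1/j})$, respectively, in time $n^{j+O(1)}$. These \DST algorithms apply to \bctw after each node is copied once per time step, which multiplies $n$ by the largest deadline $t_{max}$. They are deterministic, and depend on $j$ more mildly than ours does. We use the same shallow trees and recursive greedy scheme. What we add is a near-linear base case and the avoidance of the copies.

\etitle{Paths and coverage}. For a single observed user, \bctw is a restricted shortest path problem. Fast approximations in directed graphs are due to Ashvinkumar, Bernstein and Karczmarz~\cite{abk} and, in near-linear time, to Ashvinkumar~\cite{ash}. We need a version with many start nodes and no slack in the number of hops. We prove it as Lemma~\ref{lem:reach} and use it only as a tool. Estimating coverage by searching backwards from sampled nodes is an idea of Cohen~\cite{cohen}, used for greedy selection in~\cite{cdpw}. Choosing sets in random batches comes from parallel algorithms for covering and submodular maximization~\cite{brs,balkanski}.

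\etitle{Hardness}. Closest to our lower bound are three recent papers on \DST~\cite{apv,bn,hy}. They conditionally exclude polylogarithmic ratios in polynomial time. Hajiaghayi and Yun also show, under further hypotheses, that the best ratio in time $O(n^a)$ has exponent $a^{-1+o(1)}$ as $a$ grows. This asymptotic statement does not give the exponent for a particular running time. Our reduction shares two principles with~\cite{bn,hy}. First, paths merge and thereby forget a choice, and a wrong reconstruction of that choice shrinks the set of reachable terminals. Second, terminals are counted along the unique histories that a tree provides. To reach the exponent $1/2$, we make repeated wrong reconstructions erase almost all the information in a branch, and we test for this with a nearly minimal number of terminals.

\section{Consistent Trees}
\label{sec:prelim}

We recall the notions of~\cite{zong} and then state the result.

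\stitle{Diffusion graph}. A diffusion graph $G=(V,E,f)$ is a directed graph with a probability $f(e)\in(0,1]$ on each edge, and a source $s\in V$. The {\em weight} of $e$ is $w(e)=-\log f(e)\ge0$, with binary logarithms. For a walk $W$ we write $w(W)$ for its weight and $|W|$ for its number of edges. Let $n=|V|\ge2$ and $m=|E|$. Algorithms first discard the nodes that $s$ does not reach, so that $n\le m+1$. Arithmetic on weights takes unit time, and $\tO$ hides powers of $\log n$.

\stitle{Partial observation}. A partial observation $X$ is a set of pairs $(x,t_x)$ that includes $(s,0)$. We call $x$ an {\em observed node} and the integer $t_x$ its {\em deadline}. We may assume that each node occurs at most once and that $0\le t_x\le n$. Put $k=|X|$.

\subsection{Bounded consistent trees}

A {\em bounded consistent tree} is a subtree of $G$, directed away from $s$, that contains every observed node $x$ at depth at most $t_x$. The problem \bctw asks for such a tree of minimum weight $\OPT$. We put $\OPT=\infty$ if there is none. The problem \bctmin is the case of unit weights.

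An edge set $F$ {\em serves} $x$ from $(u,\tau)$ if it contains a walk from $u$ to $x$ with at most $t_x-\tau$ edges. If $F$ serves every observed node from $(s,0)$, then a breadth-first search tree of $F$ is a bounded consistent tree of weight at most $w(F)$. So it suffices to construct edge sets, and feasibility can be tested in linear time.

\subsection{Cascade inference under a time limit}

Our lower bound uses the following assumption, usually called the $k$-Cycle hypothesis~\cite{ancona,dv}. We take it for randomized algorithms of bounded error.

\etitle{Cycle hypothesis}. For every $\gamma>0$ there is an integer $\ell$ such that no $O(m^{2-\gamma})$-time algorithm decides whether a directed graph with $m$ edges has a cycle of length $\ell$.

\vspace{1ex}
\begin{theorem}
\label{thm:main}
The following hold for \bctw.
\begin{itemize}
\item[(a)] For every $\eps\in(0,1/2)$ there is a $\delta>0$ such that, under the cycle hypothesis, no $O(m^{1+\delta})$-time algorithm achieves ratio $k^{1/2-\eps}$ with probability at least $2/3$. This holds even on acyclic graphs with unit weights.
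\item[(b)] For every fixed integer $j\ge2$ there is an $\tO(mn^{j-2})$-time algorithm that returns a bounded consistent tree whenever one exists, and achieves ratio $O(k^{1/j})$ with probability at least $1-1/n$. In particular, ratio $O(\sqrt k)$ is achievable in $\tO(m)$ time.
\end{itemize}
\end{theorem}
\vspace{1ex}

Some other fine-grained hypotheses have recently been refuted, among them the hyperclique hypothesis~\cite{fischer}. We know of no refutation of the cycle hypothesis. Part~(b) and Propositions~\ref{prop:gap} and~\ref{prop:mono} below use no hypothesis.

\section{Cascades that are hard to infer}
\label{sec:hard}

We reduce from {\em pair reachability}. The input is a directed graph $H$, with $M$ nodes and edges in total, and a list of $P\le M$ pairs $(u,v)$ of nodes. The instance is {\em positive} if $u$ reaches $v$ for some listed pair, and {\em negative} otherwise. One search per pair takes $O(MP)$ time. We encode the question in a polynomially smaller instance of \bctw. Constants in this section may depend on $\eps$, and $P$ is taken to be sufficiently large.

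\vspace{1ex}
\begin{proposition}
\label{prop:gap}
For every $\eps\in(0,1/2)$ there are a constant $\gamma\in(0,1/4)$ and a randomized reduction from pair reachability to \bctw with the following properties. The output has $O(MP^{1-2\gamma})$ nodes and edges, and is built in that time up to logarithmic factors. It has $k=g^2+1$, where $g=\Theta(P^\gamma)$. The random choices depend only on $P$ and $\eps$. With probability $1-o(1)$ they are such that
\begin{itemize}
\item[(a)] every positive instance gives $\OPT\le2g^2$; and
\item[(b)] every negative instance gives $\OPT\ge g^{3-\eps}$.
\end{itemize}
\end{proposition}
\vspace{1ex}

The intended tree pays once for a {\em state}, which names a pair, and then splits into $g$ branches. Each branch carries a different {\em token} and crosses several copies of $H$. At the end, its token determines which observed nodes it reaches. Many states share each copy of $H$, and this is the source of the saving in size. In a negative instance a branch must change its state at every crossing. Each change erases part of the token, so different branches end up reaching mostly the same nodes.

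\subsection{The reduction}

\stitle{Parameters}. Put $\eta=\eps/2$. For a positive integer $b$ let
\[
q=2^b,\qquad d=1+\lceil (b+1)/\eta\rceil,\qquad \mu=2^{1-d}.
\]
Since $d$ grows linearly in $b$, we can fix $b$ so that
\begin{equation}
\label{eq:par}
2d\le q^{\eta}\qquad\text{and}\qquad \mu^{\eta}\le\frac1{2q}.
\end{equation}
For a positive integer $L$ let
\[
g=q^L,\quad \kappa=3bL,\quad D=4d2^d\kappa,\quad S=2^{d(bD+\kappa)}.
\]
Then $2^\kappa=g^3$ and $g=S^\gamma$, where $1/\gamma=3d(4bd2^d+1)$. Choose the least $L$ with $S\ge P$. Then $S=\Theta(P)$. Also $D=\Theta(\log P)$, so $D\le g^{\eps}$.

Let $\F$ be the field with $q$ elements. It contains $\F_2$. We write $\odot$ for the coordinatewise product, and $[D]$ for $\{1,\dots,D\}$. Divide the {\em positions} $[D]$ into $L$ classes of equal size.

\stitle{Masks and probes}. Choose independent uniform matrices $C_1,\dots,C_d\in\F_2^{D\times\kappa}$. Also choose $g$ independent {\em probes} $\sigma_1,\dots,\sigma_g$. A probe $\sigma$ consists of one position $\sigma(l)$ from each class $l\in[L]$, chosen uniformly and independently. These are the only random choices.

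\vspace{1ex}
\begin{lemma}
\label{lem:probe}
With probability $1-o(1)$ the following holds for all nonzero $\Delta_1,\dots,\Delta_d\in\F_2^\kappa$. Let
\[
J=\{z\in[D]:(C_i\Delta_i)_z=0\text{ for all }i\in[d]\}.
\]
Then fewer than $D$ probes have $\eta L$ or more positions in $J$.
\end{lemma}

\etitle{Proof}. For fixed nonzero $\Delta_1,\dots,\Delta_d$, each position belongs to $J$ independently with probability $2^{-d}$. Thus $\mathbb E|J|=4d\kappa=\mu D/2$, and the Chernoff bound gives $\Pr[|J|>\mu D]\le\exp(-4d\kappa/3)$. There are at most $2^{d\kappa}$ tuples. So with probability $1-o(1)$ all of them have $|J|\le\mu D$.

Now fix any set $J$ of at most $\mu D$ positions. Let $\mu_l$ be the fraction of class $l$ that lies in $J$. The average of the $\mu_l$ is at most $\mu$. If $I$ is the number of positions of a random probe in $J$, the inequality of arithmetic and geometric means gives
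\[
\mathbb E[\mu^{-I}]\le\prod_{l=1}^L(1+\mu_l/\mu)\le2^L.
\]
By Markov's inequality and~\eqref{eq:par}, $\Pr[I\ge\eta L]\le2^L\mu^{\eta L}\le1/g$. The probability that this happens for at least $D$ probes is at most $\binom gDg^{-D}\le1/D!$. There are at most $2^D$ sets $J$, and $2^D/D!=o(1)$. \eop

\stitle{States and tokens}. A {\em state} is a tuple
\[
a=(p_1,c_1,\dots,p_d,c_d),\qquad p_i\in\F^D,\quad c_i\in\F_2^\kappa .
\]
There are $S$ states. Assign a listed pair $(u_a,v_a)$ to each state, using every pair at least once.

A {\em token} is a vector $r\in\F^L$. Let $\bar r\in\F^D$ have the value $r_l$ at every position of class $l$. For $0\le i\le d$ define
\[
y_i(a,r)=\bar r+p_1+\dots+p_i .
\]
For $i\in[d]$ and $\Delta\in\F_2^\kappa$, the {\em $i$-shift by $\Delta$} changes $(a,r)$ by
\begin{equation}
\label{eq:shift}
c_i\mapsto c_i+\Delta,\qquad
p_i\mapsto p_i+(C_i\Delta)\odot y_{i-1}(a,r),
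\end{equation}
and leaves $r$ and the other components alone. The vector $y_{i-1}(a,r)$ does not involve $p_i$ or $c_i$, and $\F$ has characteristic two. Hence the $i$-shifts form an action of the additive group $\F_2^\kappa$. Different shifts give different values of $c_i$. So each orbit has exactly $2^\kappa=g^3$ elements, and the $Sg$ pairs $(a,r)$ fall into $S/g^2$ {\em $i$-orbits}.

\stitle{The graph}. The observed nodes other than $s$ are the $g^2$ elements of $[g]\times\F^L$. We call them {\em targets}. Their deadlines equal the number of nodes, and so impose no restriction. There is a node $[i,a,r]$ for each $0\le i\le d$, each state $a$ and each token $r$. We add three kinds of parts, all on fresh nodes.

\etitle{Entries}. For each state $a$, an {\em entry path} of $g^2$ edges leaves $s$. Its last node has an edge to $[0,a,r]$ for every token $r$.

\etitle{Crossings}. For each $i\in[d]$ and each $i$-orbit there is a copy of $H$. For each $(a,r)$ in the orbit we add an edge from $[i-1,a,r]$ to the copy of $u_a$, and an edge from the copy of $v_a$ to $[i,a,r]$.

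\etitle{Exits}. An {\em exit path} of $g$ edges leaves each node $[d,a,r]$. With $y=y_d(a,r)$, its last node has edges to the $g$ targets
\[
\bigl(\nu,\,(y_{\sigma_\nu(1)},\dots,y_{\sigma_\nu(L)})\bigr),\qquad \nu\in[g].
\]

The edges of entry and exit paths have weight $1$. All other edges have weight $0$.

\subsection{Proof of Proposition~\ref{prop:gap}}

\etitle{Size}. The copies of $H$ have total size $dMS/g^2$, and everything else has size $O(Sg^2)$. Since $g=\Theta(P^\gamma)$ and $P^{4\gamma}\le M$, the sum is $O(MP^{1-2\gamma})$. Each $i$-orbit can be named by its unique member with $c_i=0$. So each edge can be generated in polylogarithmic time.

\etitle{Positive instances}. Suppose that $u_a$ reaches $v_a$. Take the entry path of $a$. For every token $r$, continue through $[0,a,r],\dots,[d,a,r]$, using a path from $u_a$ to $v_a$ in each crossing, and take the exit path. For each $\nu$, this branch reaches the target $(\nu,r+\xi_\nu)$, where $\xi_\nu$ is the restriction of $p_1+\dots+p_d$ to the probe $\sigma_\nu$. As $r$ ranges over $\F^L$, every target is reached. The weight is $g^2+g\cdot g=2g^2$.

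\etitle{Negative instances}. Assume the conclusion of Lemma~\ref{lem:probe}. For a state $a=(p_1,c_1,\dots,p_d,c_d)$ and a position $z$, let
\[
Q_a(z)=\{(p_i+\dots+p_d)_z: i\in[d]\}.
\]
Let $Z_a$ be the set of targets $(\nu,\xi)$ such that $\xi_l\notin Q_a(\sigma_\nu(l))$ for fewer than $\eta L$ indices $l$. Such a target is specified by $\nu$, the set of exceptional indices, the values at those indices, and one of at most $d$ values at each other index. By~\eqref{eq:par},
\begin{equation}
\label{eq:trap}
|Z_a|\le g\cdot2^L\cdot q^{\eta L}\cdot d^L\le g^{1+\eps}.
\end{equation}

Consider a path from $s$ that begins with the entry path of $a$ and ends with an exit path. We claim that its last node is adjacent to fewer than $D$ targets outside $Z_a$.

Shifts preserve the token. So the path visits nodes $[0,a^0,r],\dots,[d,a^d,r]$, where $a^0=a$ and $(a^i,r)$ is the $i$-shift of $(a^{i-1},r)$ by some $\Delta_i$. The $i$th crossing shows that $u_{a^{i-1}}$ reaches $v_{a^i}$ in $H$. The instance is negative, so $a^i\ne a^{i-1}$, and therefore $\Delta_i\ne0$.

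Put $y^i=y_i(a^i,r)$. The components with index $i$ change only in the $i$th crossing. Hence~\eqref{eq:shift} gives
\[
y^i=p_i+(\mathbf 1+C_i\Delta_i)\odot y^{i-1},
\]
where $p_i$ is the component of the {\em initial} state $a$. Let $J$ be the set of Lemma~\ref{lem:probe} for $\Delta_1,\dots,\Delta_d$. For $z\notin J$, let $i$ be the last index with $(C_i\Delta_i)_z=1$. Then $y^i_z=(p_i)_z$, and each later crossing $i'$ adds $(p_{i'})_z$. Thus $y^d_z\in Q_a(z)$. It follows that the adjacent target with first coordinate $\nu$ lies in $Z_a$ unless $\sigma_\nu$ has at least $\eta L$ positions in $J$. Lemma~\ref{lem:probe} now gives the claim.

Let $T$ be any bounded consistent tree. Suppose that it contains $\alpha$ complete entry paths and $\beta$ complete exit paths. The path in $T$ to a target uses one of each. Moreover, each exit path of $T$ has a unique path from $s$ in $T$, and we apply the claim to that path. By~\eqref{eq:trap} and $D\le g^\eps$,
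\[
g^2\le\alpha g^{1+\eps}+\beta D
\le g^{\eps-1}(\alpha g^2+\beta g)\le g^{\eps-1}w(T).
\]
So $w(T)\ge g^{3-\eps}$. \eop

\subsection{Lower bounds}

\etitle{Proof of Theorem~\ref{thm:main}(a)}. Take $\gamma$ from Proposition~\ref{prop:gap} and put $\delta=\gamma/2$. Suppose that an algorithm as in the theorem exists, and fix any cycle length $\ell$.

We first apply color coding~\cite{ayz}. Given a directed graph without isolated nodes, color its nodes independently and uniformly with residues modulo $\ell$. Keep the edges along which the color increases by one. Split each node of color $0$ into a node $u$ with its outgoing edges and a node $v$ with its incoming edges, and list the pair $(u,v)$. Call the result $H$. It is acyclic, and every path from a first member of a pair to a second member of a pair has exactly $\ell$ edges. A positive instance yields an $\ell$-cycle. Conversely, an $\ell$-cycle makes the instance positive with probability at least $\ell^{-\ell}$. If the list is empty, answer no. Otherwise repeat pairs until $P=M$.

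Apply Proposition~\ref{prop:gap} and raise all weights to $1$. The graph is acyclic, and negative instances still have $\OPT\ge g^{3-\eps}$. For a positive instance, the tree described above has at most
\[
2g^2+g\bigl(1+d(\ell+2)\bigr)+g^2\le4g^2
\]
edges when $M$ is large. Since $k^{1/2-\eps}\le2g^{1-2\eps}$, with probability at least $2/3$ the algorithm returns a tree of weight at most $8g^{3-2\eps}<g^{3-\eps}$. We answer yes exactly when the instance is feasible and the algorithm returns a bounded consistent tree of weight below $g^{3-\eps}$.

One trial takes time $O(M^{(2-2\gamma)(1+\delta)})=O(M^{2-\gamma})$. It gives a false yes with probability $o(1)$. So $O(\ell^\ell)$ trials detect $\ell$-cycles with bounded error. As $\gamma$ does not depend on $\ell$, the cycle hypothesis fails. \eop

If the approximation algorithm accepts weights $0$ and $1$, then $H$ may be arbitrary. In that case the consequence is stronger: pair reachability in any directed graph can be solved in $O(M^{2-\gamma})$ time.

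\stitle{Monotone circuits}. Fix an instance $(G,X)$ and a number $B$. Consider a circuit of binary {\sc and} and {\sc or} gates whose inputs indicate a subset of $E$. It {\em has ratio $\rho$ at $B$} if it accepts every subgraph with $\OPT\le B$ and rejects every subgraph with $\OPT>\rho B$.

\vspace{1ex}
\begin{proposition}
\label{prop:mono}
For every $\eps\in(0,1/2)$ there are a $\delta>0$ and arbitrarily large instances, each with a number $B$, on which every such circuit of ratio $k^{1/2-\eps}$ at $B$ has $\Omega(m^{1+\delta})$ gates.
\end{proposition}

\etitle{Proof}. Alon and Boppana~\cite{ab} prove that monotone circuits detecting a triangle in an $N$-node graph have $\Omega(N^3/\log^3N)$ gates. Let $H$ have four layers, each a copy of $[N]$. For $x\ne x'$, join $x$ to $x'$ in the next layer, and label this edge by the input variable for $\{x,x'\}$. Pair the first and last copies of each node. The edges with true labels form a positive instance exactly when the input graph has a triangle.

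Apply Proposition~\ref{prop:gap} with a successful choice of masks and probes. The resulting graph has $m=O(N^{3-2\gamma})$ edges. Take a circuit of ratio $k^{1/2-\eps}$ at $B=2g^2$. Give each copy of an edge of $H$ its label as input, and set all other inputs to true. For large $N$ the circuit now detects triangles. With $\delta=\gamma/2$ we have $m^{1+\delta}=O(N^{3-\gamma/2})$, and the claim follows. \eop

\section{Cascades as trees of hubs}
\label{sec:alg}

We now prove Theorem~\ref{thm:main}(b). The notation of Section~\ref{sec:hard} is no longer in force.

The algorithm repeatedly solves a partial problem. A {\em request} is a tuple $(u,\tau,Y,B,h)$. Here $u$ is a node, $\tau\in[0,n]$ is an integer, $Y$ is a set of observed nodes, $B>0$, and $h\in[1,n]$ is an integer. A {\em witness} for the request is a tree directed away from $u$, of weight at most $B$, that serves at least $h$ nodes of $Y$ from $(u,\tau)$.

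\vspace{1ex}
\begin{proposition}
\label{prop:cover}
For fixed $j\ge2$ and $c>0$ there is a procedure $\Cover_j$ that handles a request in $\tO(mn^{j-2})$ time. It either fails, or returns an edge set of weight at most $K_jh^{1/j}B$ that serves at least $h/2$ nodes of $Y$ from $(u,\tau)$. Here $K_j$ depends only on $j$. If the request has a witness, the procedure fails with probability at most $n^{-c}$.
\end{proposition}

\subsection{Searching under deadlines}

The following search relaxes a weight budget by a constant factor, and never relaxes an arrival time.

\vspace{1ex}
\begin{lemma}
\label{lem:reach}
Let $B>0$, and let $\phi:V\to\{-n,\dots,n\}\cup\{\infty\}$ give start times. A deterministic procedure $\Reach(\phi,B)$ computes in $\tO(m)$ time values $\psi(v)$ such that:
\begin{itemize}
\item[(a)] $\psi(v)\le\phi(u)+|W|$ for every walk $W$ from any node $u$ to $v$ with $w(W)\le B$;
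\item[(b)] if $\psi(v)<\infty$, there is a walk $W_v$ from some node $u$ to $v$ with $\psi(v)=\phi(u)+|W_v|$ and $w(W_v)\le30B$.
\end{itemize}
The union of the walks $W_v$ over any given set of such nodes $v$ can be listed in $\tO(m)$ time.
\end{lemma}

\etitle{Procedure}. Put $\Lambda=\lceil\log(3n)\rceil$ and $\beta=B/\Lambda$. An edge is {\em light} if its weight is at most $\beta$, and {\em heavy} otherwise.

For start times $\chi$ and $\lambda>0$, let $\Search(\chi,\lambda)$ be the following variant of Dijkstra's algorithm on the light edges. Each node $v$ has initial key $\chi(v)$, and an edge $e$ has length $1+\lambda w(e)/(4\beta)$. A finite key is realized by a path $W$ from some node $z$, and equals
\[
\chi(z)+|W|+\frac{\lambda\,w(W)}{4\beta}.
\]
We call $\chi(z)+|W|$ the {\em arrival} of the node, and $w(W)$ its {\em load}. A node that is settled with load at least $6\beta$ is {\em blocked}, and its outgoing edges are not scanned. Thus all loads are below $7\beta$. Nodes are settled in nondecreasing order of key. So the final keys satisfy $\key(v)\le\chi(v)$, and
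\begin{equation}
\label{eq:key}
\key(v')\le\key(v)+1+\frac{\lambda\,w(v,v')}{4\beta}
\end{equation}
for every light edge $(v,v')$ whose tail is not blocked.

Let $\psi_0=\phi$. For $i\ge1$, let $\psi_i(v)$ be the least of the following values, or $\infty$ if there are none:
\begin{itemize}
\item the arrivals of $v$ in $\Search(\psi_{i-7},2^p)$ for $p=0,\dots,\Lambda$, provided $i\ge7$;
\item the values $\psi_{i'}(u)+1$, where $(u,v)$ is heavy and $i'=i-\lceil w(u,v)/\beta\rceil\ge0$.
\end{itemize}
The procedure returns $\psi=\min_{i\le30\Lambda}\psi_i$.

\etitle{Complexity}. There are $O(\log^2n)$ searches. Each of the $\tO(n)$ computed labels keeps a pointer to the label from which it was obtained. To list a union of walks, we follow these pointers and visit each label at most once.

\etitle{Correctness}. By induction, each finite $\psi_i(v)$ equals $\phi(u)+|W|$ for a walk $W$ from some $u$ to $v$ of weight at most $i\beta$. This proves (b).

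For (a) it suffices to consider a simple path $v_0,\dots,v_r$ of weight at most $B$, with $\phi(v_0)<\infty$. Cut each maximal run of light edges into {\em segments}, closing a segment as soon as its weight exceeds $\beta$ or the run ends. Segments have weight at most $2\beta$. Every segment except possibly the last has weight above $\beta$ or is followed by a heavy edge. So there are at most $\Lambda+1$ segments.

Call a triple $(i,a,p)$ of nonnegative integers {\em valid} if $a\le r$ and
\[
\psi_i(v_a)\le\phi(v_0)+a+1-2^p .
\]
The triple $(0,0,0)$ is valid. Since $\psi_i\ge-n$ and $\phi(v_0)+a+1\le2n$, every valid triple has $p\le\Lambda$. From a valid triple with $a<r$ we obtain another as follows.

If the edge $e=(v_a,v_{a+1})$ is heavy, then $(i+\lceil w(e)/\beta\rceil,a+1,p)$ is valid. Otherwise let the segment containing $e$ end at $v_{a''}$, and consider $\Search(\psi_i,2^p)$. Let $v_{a'}$ be the first blocked node among $v_a,\dots,v_{a''}$, or $v_{a''}$ if none is blocked. By~\eqref{eq:key},
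\[
\key(v_{a'})\le\phi(v_0)+a'+1-2^{p-1}.
\]
There are two cases.
\begin{itemize}
\item[(i)] If $v_{a'}$ is blocked, its arrival is smaller than its key by at least $3\cdot2^{p-1}$. So $(i+7,a',p+1)$ is valid.
\item[(ii)] Otherwise $a'=a''$, and $(i+7,a'',\max\{p-1,0\})$ is valid. For $p=0$ this uses that arrivals are integers.
\end{itemize}
Case (ii) finishes a segment, so it occurs at most $\Lambda+1$ times. Since $p$ never exceeds $\Lambda$, case (i) occurs at most $2\Lambda+1$ times. Heavy edges increase $i$ by at most $2\Lambda$ in total. We therefore reach a valid triple with $a=r$ and
\[
i\le7(3\Lambda+2)+2\Lambda\le30\Lambda .
\]
Hence $\psi(v_r)\le\phi(v_0)+r$. \eop

\stitle{Candidate hubs}. For a request $(u,\tau,Y,B,h)$, run \Reach with budget $B$, start time $\tau$ at $u$, and start time $\infty$ elsewhere. Let $\tau_v$ be the value returned at $v$. The {\em candidates} are the nodes with $\tau_v\le n$. Each has an {\em access walk} from $u$ with $\tau_v-\tau$ edges and weight at most $30B$. A standard splitting of a depth-first tour shows that a useful candidate exists as long as few nodes have been served.

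\vspace{1ex}
\begin{lemma}
\label{lem:split}
Suppose that $(u,\tau,Y,B,h)$ has a witness. Let $g$ be a positive integer and $\theta=\lceil h/(6g)\rceil$. If $U\subseteq Y$ and $|Y\setminus U|<h/2$, then $(v,\tau_v,U,B/g,\theta)$ has a witness for some candidate $v$.
\end{lemma}

\etitle{Proof}. A witness $T$ serves more than $h/2$ nodes of $U$. Take a depth-first tour of $T$, and give each of these nodes the weight traversed before its first visit. These numbers lie in $[0,2B]$, which is covered by $2g$ intervals of length $B/g$. Some interval therefore contains at least $\theta$ of the nodes. The part of the tour between the first and the last of these first visits spans a subtree $T'$ of weight at most $B/g$.

Let $v$ be the top node of $T'$. By Lemma~\ref{lem:reach}(a), $\tau_v$ is at most $\tau$ plus the depth of $v$ in $T$. So $T'$ serves those nodes from $(v,\tau_v)$. In particular $\tau_v\le n$. \eop

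\subsection{Hub sampling algorithm}

We prove Proposition~\ref{prop:cover} for $j=2$. Put
\[
g=\lceil\sqrt h\,\rceil,\qquad\theta=\lceil h/(6g)\rceil,\qquad R=B/g .
\]
For a candidate $v$, let $N(v)$ be the set of $x\in Y$ that are reached from $v$ by a walk with at most $t_x-\tau_v$ edges and weight at most $R$. Define $N^+(v)$ in the same way with weight at most $30R$. These sets may be too large to list for all candidates. We use them only through the next two operations.

\etitle{Serving}. Given a set of candidates, run \Reach with budget $30R$, start time $\tau_v$ at each node $v$ of the set, and $\infty$ elsewhere. A node $x\in Y$ is {\em reached} if $\psi(x)\le t_x$. By Lemma~\ref{lem:reach}, all members of their sets $N^+(v)$ are reached. Each reached node $x$ has a {\em service walk} from some $v$ in the set, with at most $t_x-\tau_v$ edges and weight at most $900R$.

\etitle{Filtering}. The operation $\Filter(A,U)$ takes a set $A$ of candidates and a set $U\subseteq Y$. In one trial, it samples each node of $U$ independently with probability $1/\theta$. It then runs \Reach on the reverse of $G$ with budget $R$, start time $-t_x$ at each sampled $x$, and $\infty$ elsewhere. A candidate $v$ is {\em hit} if $\psi(v)\le-\tau_v$. The operation returns the members of $A$ that are hit in more than half of $\Theta(\log n)$ independent trials.

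By Lemma~\ref{lem:reach}, $v$ is hit if the sample meets $N(v)$, and only if it meets $N^+(v)$. So the probability of a hit is at least $1-(1-1/\theta)^\theta>0.63$ when $|N(v)\cap U|\ge\theta$. It is at most $1/4$ when $|N^+(v)\cap U|<\theta/4$. We call a run of \Filter {\em correct} if it keeps all members of $A$ of the first kind and drops all those of the second. By the Chernoff bound, the probability of an incorrect run can be made an arbitrary inverse polynomial in $n$.

\begin{figure}[tb]
\centering
\fbox{\begin{minipage}{3.2in}\small
\begin{tabbing}
00.\ \=\quad\=\quad\=\quad\=\kill
{\sl Input:} a request $(u,\tau,Y,B,h)$.\\
{\sl Output:} an edge set, or failure.\\[0.8ex]
1.\>$U:=Y$; $A:=\Filter(\text{all candidates},U)$;\\
2.\>{\bf while} $A\ne\emptyset$ {\bf do}\\
3.\>\>$A_0:=A$; $b:=1$;\\
4.\>\>{\bf while} $|A|>|A_0|/2$ {\bf do}\\
5.\>\>\>draw $b$ independent uniform hubs from $A_0$;\\
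6.\>\>\>{\bf if} the total number of draws exceeds $300g$\\
\>\>\>\>{\bf then fail};\\
7.\>\>\>serve from these $b$ hubs;\\
\>\>\>delete the reached nodes from $U$;\\
8.\>\>\>{\bf if} $|Y\setminus U|\ge h/2$ {\bf then return} the union of\\
\>\>\>\>the access walks of all hubs drawn and\\
\>\>\>\>the service walks of $\lceil h/2\rceil$ deleted nodes;\\
9.\>\>\>$A:=\Filter(A,U)$; $b:=2b$;\\
10.\>{\bf fail};
\end{tabbing}
\end{minipage}}
\caption{One attempt of procedure $\Cover_2$}
\label{fig:cover}
\end{figure}

\stitle{Algorithm}. Figure~\ref{fig:cover} shows one {\em attempt}. An iteration of the outer loop is a {\em phase}, and an execution of line~5 draws a {\em batch}. Procedure $\Cover_2$ makes $\lceil c\log n\rceil$ independent attempts and returns the output of any that succeeds.

\etitle{Complexity}. Each completed phase at least halves $A$. By line~6, a phase has $O(\log n)$ batches. So an attempt filters and serves $O(\log^2n)$ times, and takes $\tO(m)$ time for all random choices.

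\etitle{Correctness}. An access walk followed by a service walk meets the deadline of its last node. So the output at line~8 serves at least $h/2$ nodes of $Y$ from $(u,\tau)$. Its weight is at most
\[
300g\cdot30B+h\cdot900B/g=O(\sqrt h\,B).
\]
It remains to show that an attempt succeeds with probability at least $1/2$ when the request has a witness.

Let $v_1,v_2,\dots$ be the hubs in the order drawn, and put $\Gamma_i=N^+(v_1)\cup\dots\cup N^+(v_i)$, with $\Gamma_0=\emptyset$. Call draw $i$ {\em productive} if $|N^+(v_i)\setminus\Gamma_{i-1}|\ge\theta/4$. Call it {\em promising} if $|\Gamma_{i-1}|<h/2$ and at least half of the members of the current set $A_0$ would make it productive.

Whether a draw is promising is determined before it is made, and a promising draw is productive with conditional probability at least $1/2$. Fewer than $2h/\theta+1\le12g+1$ draws can be both promising and productive. Hence the expected number of promising draws is at most $24g$. With probability at least $3/4$ there are at most $96g$ of them. Also, with probability at least $3/4$ all runs of \Filter are correct. Assume that both events occur. We exclude the two ways of failing.

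{\em Line~6.} Once line~7 has processed a batch, $U$ is disjoint from every $\Gamma_i$ formed so far. At the start of a phase, $|Y\setminus U|<h/2$ and every member of $A_0$ has just passed the filter. So the first draw of the phase is promising. Next consider a batch that is followed by another batch of the same phase. After it, $|Y\setminus U|<h/2$, and more than half of the members $v$ of $A_0$ satisfy $|N^+(v)\cap U|\ge\theta/4$. So all draws of that batch were promising.

A phase with $r$ batches therefore has $2^r-1$ draws, of which at least $\max\{1,2^{r-1}-1\}$ are promising. This is at least a third of them. The total number of draws is thus at most $288g$, and line~6 does not fail.

{\em Line~10.} Suppose that this line is reached. Then $|Y\setminus U|<h/2$, and Lemma~\ref{lem:split} gives a candidate $v$ with $|N(v)\cap U|\ge\theta$. The set $U$ only shrinks, so $v$ passed every filter. This contradicts $A=\emptyset$. \eop

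\subsection{From hubs to consistent trees}

\etitle{Proof of Proposition~\ref{prop:cover} for $j\ge3$}. Put $g=\lceil h^{1/j}\rceil$, $\theta=\lceil h/(6g)\rceil$ and $U=Y$. Procedure $\Cover_j$ makes one pass over the candidates. At a candidate $v$, it calls $\Cover_{j-1}(v,\tau_v,U,B/g,\theta)$ repeatedly until a call fails. After each successful call it keeps the returned edges and the access walk of $v$, and deletes from $U$ the nodes that the returned edges serve from $(v,\tau_v)$. It returns all kept edges as soon as $|Y\setminus U|\ge h/2$. It fails if the pass ends first.

Each success deletes at least $\theta/2\ge h/(12g)$ nodes, so there are at most $6g$ successes. Since $\theta\le g^{j-1}$, each adds weight at most
\[
30B+K_{j-1}\theta^{1/(j-1)}B/g\le(30+K_{j-1})B .
\]
As $g\le2h^{1/j}$, we may take $K_j=12(30+K_{j-1})$.

There are at most $n$ successful calls and at most $n$ failed ones, so the time is $\tO(mn^{j-2})$. Run the recursive calls with error probability $n^{-c-2}$. Then, with probability at least $1-n^{-c}$, no call that has a witness fails. Suppose that in this event the original request has a witness and the pass ends. Lemma~\ref{lem:split}, applied to the final set $U$, gives a witness at some candidate $v$. It is also a witness for the failed call at $v$, which used a superset of $U$. This is a contradiction. \eop

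\etitle{Proof of Theorem~\ref{thm:main}(b)}. First test feasibility. If $s$ is the only observed node, return the one-node tree. Otherwise use binary search and breadth-first search to find the least edge weight $w_0$ such that the edges of weight at most $w_0$ serve all observed nodes from $(s,0)$. Let $T_0$ be the resulting tree. Then
\[
w_0\le\OPT\le w(T_0)\le nw_0 .
\]
If $w_0=0$, return $T_0$.

Otherwise try each $B=2^iw_0$ with $0\le i\le\lceil\log n\rceil$. Start with $Y$ equal to the set of all observed nodes. While $Y\ne\emptyset$, call $\Cover_j(s,0,Y,B,|Y|)$, keep the returned edges, and delete the nodes they serve from $Y$. Abandon this value of $B$ if a call fails. If $Y$ becomes empty, take a breadth-first search tree of the kept edges. Finally return the lightest of these trees and $T_0$. The output is always a bounded consistent tree.

Each successful call at least halves $Y$. So there are $O(\log^2n)$ calls in all, and the time is $\tO(mn^{j-2})$. One of the values tried satisfies $\OPT\le B\le2\,\OPT$. For this value an optimal tree is a witness for every call. If the constant $c$ is large enough, all these calls succeed with probability at least $1-1/n$. The resulting tree then has weight at most
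\[
\sum_{i\ge0}K_j(k/2^i)^{1/j}B=O(k^{1/j})\cdot\OPT .
\]
\eop

\stitle{Special cases}. Zong et al.\ also consider {\em perfect shortest path trees}, where $t_x$ is the distance from $s$ to $x$ and $x$ must have depth exactly $t_x$.

\vspace{1ex}
\begin{proposition}
Both parts of Theorem~\ref{thm:main} hold for \bctmin, for \DST, and for minimum weighted perfect shortest path trees.
\end{proposition}

\etitle{Proof}. All three problems are special cases of \bctw. For \DST set all deadlines to $n$. For shortest path trees, a depth of at most $t_x$ must equal $t_x$. This gives (b).

The instances in the proof of (a) have unit weights and unrestrictive deadlines, so they are instances of \bctmin and of \DST. In them, every path from $s$ to a target has exactly $g^2+g+d(\ell+2)+2$ edges, in the notation of Section~\ref{sec:hard}. Setting the deadlines of the targets to this number turns each feasible instance into a shortest path instance with the same solutions. \eop

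\section{Conclusion}

\begin{table}[tb]
\centering\scriptsize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Source & Ratio & Time\\
\hline\hline
Zong et al.~\cite{zong} & $O(k\frac{\log f_{min}}{\log f_{max}})$ & $O(m)$\\
\hline
Via \DST~\cite{bn,hy} & $O(k^{1/j})$ & $(nt_{max})^{j+O(1)}$\\
\hline\hline
Theorem~\ref{thm:main}(b), $j=2$ & $O(\sqrt k)$ & $\tO(m)$\\
\hline
Theorem~\ref{thm:main}(b) & $O(k^{1/j})$ & $\tO(mn^{j-2})$\\
\hline
Theorem~\ref{thm:main}(a) & $k^{1/2-\eps}$ & not $O(m^{1+\delta})$\\
\hline
\end{tabular}
\caption{Bounds for \bctw with $j$ fixed. The last row assumes the cycle hypothesis.}
\label{tab:summary}
\end{table}

Under the cycle hypothesis, the best ratio for bounded consistent trees in near-linear time has exponent exactly $1/2$ in the number of observations. The algorithm that attains it needs no hypothesis, and handles arbitrary probabilities and deadlines. Table~\ref{tab:summary} compares the bounds.

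The results are theoretical: we have not optimized the constants or the logarithmic factors, and we have run no experiments. It remains open whether the algorithm can be made deterministic, and whether the exponent $1/j$ is optimal in time $\tO(mn^{j-2})$ for $j\ge3$.

\end{document}
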